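# A SCALAR PROOF OF THE LIMIT THEOREMS FOR LOCALIZED TESTING OF COORDINATE CONTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main asymptotic results for LTCC, a kernel test of whether one response coordinate contributes to the difference between two conditional distributions. These results are a weighted-$\chi^2$ limit under the null, a normal limit under fixed alternatives, and validity of a multiplier bootstrap. The proof projects the Hilbert-valued scores on one independent Gaussian direction. Given that direction, the projections are independent real variables, and their limiting total variance is the weighted-$\chi^2$ variable itself. The characteristic function of their sum gives the null limit, and Chebyshev's inequality for their sum of squares gives the bootstrap. No Hilbert-space central limit theorem, tightness argument, or convergence of empirical covariance operators is needed. The theorems are obtained in full under the original assumptions, and the nondegeneracy condition of the bootstrap theorem is shown to be redundant.

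## 1 INTRODUCTION

Two conditional distributions of a response vector may differ through some coordinates and not others. Anonymous (2027) introduced LTCC to test the contribution of a given coordinate at a given covariate value. Its statistic is the squared norm of a cross-fitted one-step estimator in a reproducing kernel Hilbert space (RKHS). Theorem 4.1 of that paper gives the limit laws of the statistic, and Theorem 4.2 justifies its bootstrap critical value.

Both theorems concern real random variables, but their proofs pass twice through weak convergence in the RKHS. The estimator is handled by a Hilbert-space Lindeberg–Feller theorem. The bootstrap needs a second argument, based on convergence of covariance forms, convergence of traces, and conditional tightness.

We avoid both passages. Let $L$ be a centered Gaussian process on the RKHS, independent of the data, with $\mathbb E L(u)L(v)=\langle u,v\rangle$. For fixed vectors $v_i$ and independent standard normal multipliers $\xi_i$,

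$$\exp\Big(-\frac{t^2}{2}\Big\|\sum_i v_i\Big\|^2\Big)=\mathbb E\exp\Big(\mathrm it\sum_iL(v_i)\Big),\qquad \Big\|\sum_i\xi_iv_i\Big\|^2\overset d=\sum_iL(v_i)^2. \tag{1}$$

Thus the statistic is governed by the sum of the real numbers $L(v_i)$, and its bootstrap by the sum of their squares. When the $v_i$ are independent scores, we condition on $L$ and treat both sums with the same moment calculation.

The paper makes three contributions.

1. **One scalar argument for all three limits.** The null and alternative limits follow from $(1+z/n)^n\to e^z$. Bootstrap consistency follows from a weak law of large numbers.
2. **A shorter reduction to independent scores.** One algebraic identity gives the quadratic remainder. One mean-square inequality then controls the random denominators, the leading term, and the first-stage error. Second derivatives along paths of distributions and ratio expansions across folds are not needed.
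3. **One hypothesis fewer.** The original bootstrap theorem assumes that the limiting covariance has positive trace. We show that this always holds.

### 1.1 Related Work

**Limit theory for kernel tests.** The test, its assumptions, and the theorems are due to Anonymous (2027), whose proof is the only earlier one we know. The closest general simplification is that of Fernández & Rivera (2022). They replace $V$-statistic expansions by a normal limit in each fixed direction, a trace condition, and a tightness condition on the tail of a basis expansion. Using one random direction removes the tightness step.

**Bootstrap calibration.** Multiplier methods for degenerate statistics appear in Dehling & Mikosch (1994), and Gretton et al. (2009) estimate the null law from the spectrum of a Gram matrix. The second identity in (1) expresses the same Gram-matrix fact. We use it to couple the bootstrap statistic with its limit, so no eigenvalues need to be compared. For a different kernel test, Sun & Dubey (2026) obtain finite-sample bounds through the trace-norm error of the estimated covariance.

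**Gaussian linearization and debiasing.** The first identity in (1) is the classical Hubbard–Stratonovich transformation (Hubbard, 1959). Auxiliary Gaussian variables have been used in asymptotic expansions for infinite-dimensional sums by Albeverio & Liang (2005) and, as we recall, by Nagaev & Chebotarev (1993). Dümbgen & Zerial (2011) use this identity to pass from Gaussian projections to the law of a squared norm. Our handling of fitted scores follows the usual cross-fitting argument (Chernozhukov et al., 2018; Luedtke & Chung, 2023). We claim none of these devices as new. The contribution is the proof that results from combining them.

## 2 The Hypothesis and Its Kernel Criterion

Fix $x_0\in\mathbb R^d$ and a coordinate $j\in\{1,\dots,p\}$, and suppress both where possible. In population $\ell\in\{1,2\}$, let $F^{(\ell)}(\cdot\mid x)$ be the law of the response $Y\in\mathbb R^p$ given $X=x$. The laws $F^{(\ell)}=F^{(\ell)}(\cdot\mid x_0)$ are assumed to have continuous marginal CDFs.

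For a law $P$ on $\mathbb R^p$ with marginal CDFs $P_1,\dots,P_p$, put $u_P(y)=(P_1(y_1),\dots,P_p(y_p))$. With $Y\sim P$, let $C_j(P)$ be the law of $u_P(Y)$ minus the law of the same vector with its $j$th entry replaced by an independent uniform variable. The null hypothesis is

$$H_0:\qquad F_j^{(1)}=F_j^{(2)}\quad\text{and}\quad C_j(F^{(1)})=C_j(F^{(2)}).$$

Let $k_F$ and $k_C$ be bounded measurable kernels on $\mathbb R$ and $\mathbb R^p$, with RKHSs $\mathcal H_F$ and $\mathcal H_C$, and let $\mathcal H=\mathcal H_F\oplus\mathcal H_C$. Writing $(s,u_{-j})$ for $u$ with $j$th entry $s$, define

$$D(u)=k_C(\cdot,u)-\int_0^1k_C\big(\cdot,(s,u_{-j})\big)\,\mathrm ds,\qquad \Psi(P)=\int\big(k_F(\cdot,y_j),\,D(u_P(y))\big)\,\mathrm dP(y).$$

The components of $\Psi(P)$ are the kernel mean embeddings of $P_j$ and $C_j(P)$. The LTCC contrast and criterion are

$$\gamma=\Psi(F^{(2)})-\Psi(F^{(1)}),\qquad Q=\|\gamma\|^2.$$

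In particular, $H_0$ implies $\gamma=0$.

We write $Pb=\int b\,\mathrm dP$ and $\|b\|_\infty=\sup_y\|b(y)\|$. For a signed measure, $\|\mu\|_{\rm TV}$ is the total mass of $|\mu|$. Constants $C$ may change from line to line and do not depend on the sample sizes.

## 3 One-Step Estimation

### 3.1 The Uncentered Influence Function

**Assumption 3.1.** *Both kernels are bounded and characteristic (their mean embeddings are injective on probability laws), and both RKHSs are separable. The map $u\mapsto k_C(\cdot,u)$ is twice continuously differentiable, and its first derivative is bounded and Lipschitz.*

It follows that $D$ is bounded and has a bounded Lipschitz derivative $D'$. Let $\iota(y,z)=(\mathbf 1\{y_k\le z_k\})_{k\le p}$, and define

$$m_P(y)=\Big(k_F(\cdot,y_j),\ D(u_P(y))+\int D'(u_P(z))\big[\iota(y,z)-u_P(z)\big]\,\mathrm dP(z)\Big). \tag{2}$$

Since $\int\iota(y,z)\,\mathrm dP(y)=u_P(z)$, we have $Pm_P=\Psi(P)$. Set

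$$\phi_\ell(\cdot\,;P)=(-1)^\ell\{m_P-\Psi(P)\},\qquad \phi_\ell=\phi_\ell(\cdot\,;F^{(\ell)}),$$

so that $F^{(\ell)}\phi_\ell=0$. By the chain rule, these are the functions defined in equations (19)–(20) of Anonymous (2027).

**Lemma 3.1.** *Under Assumption 3.1 there is a constant $C$ such that, for all laws $P,F$ on $\mathbb R^p$ and $\rho=\|P-F\|_{\rm TV}$,*

$$\|m_P\|_\infty\le C,\qquad \|m_P-m_F\|_\infty\le C\rho,\qquad \|F(m_P-m_F)\|\le C\rho^2 .$$

*Consequently, $\phi_\ell$ is bounded and $\|\phi_\ell(\cdot\,;P)-\phi_\ell(\cdot\,;F)\|_\infty\le C\rho$.*

The third bound reads $\Psi(F)=\Psi(P)+F\{m_P-\Psi(P)\}+O(\rho^2)$. Taking $F=(1-\varepsilon)P+\varepsilon\delta_y$ identifies $m_P-\Psi(P)$ as the influence function of $\Psi$. The lemma therefore also recovers the von Mises expansion in Theorem 3.1 of Anonymous (2027). All proofs are in Appendix A.

### 3.2 The Cross-Fitted Statistic

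The two samples $(X_{\ell i},Y_{\ell i})_{i\le n_\ell}$ are independent, and each is i.i.d. Given a kernel $g$ on $\mathbb R$ and bandwidths $h_\ell$, put

$$G(u)=\prod_{k=1}^dg(u_k),\qquad K_{\ell i}=h_\ell^{-d}\,G\big((X_{\ell i}-x_0)/h_\ell\big).$$

Each sample is split into folds. For a fold $I$ of sample $\ell$, let $\widehat F_I$ be an estimate of $F^{(\ell)}$ fitted outside $I$, and write

$$\pi_I=\frac{|I|}{n_\ell},\qquad \widehat f_I=\frac1{|I|}\sum_{i\in I}K_{\ell i},\qquad \mathbb P_Ib=\frac{1}{|I|\widehat f_I}\sum_{i\in I}K_{\ell i}\,b(Y_{\ell i}).$$

The estimator and the statistic are

$$\widehat\gamma=\sum_{\ell=1}^2(-1)^\ell\sum_{I\text{ in sample }\ell}\pi_I\,\mathbb P_Im_{\widehat F_I},\qquad \widehat Q=\|\widehat\gamma\|^2. \tag{3}$$

This agrees with equations (7)–(8) of Anonymous (2027). Indeed, because $\mathbb P_I1=1$, the corrected contrast of a fold pair $(I,J)$ equals $\mathbb P_Jm_{\widehat F_J}-\mathbb P_Im_{\widehat F_I}$, and it receives weight $\pi_I\pi_J$.

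## 4 Limit Theorems for the Test

### 4.1 Null and Alternative Limits

Let $n=n_1+n_2$ and $a_n^2=(n_1h_1^d)^{-1}+(n_2h_2^d)^{-1}$. Let $f_X^{(\ell)}$ be the covariate density in population $\ell$, and put $f_\ell=f_X^{(\ell)}(x_0)$. The following assumptions are those of Anonymous (2027), with the same numbering.

**Assumption 4.1.** *The dimensions and the numbers of folds are fixed, and $n_1\asymp n_2$. Every $\pi_I$ has a limit in $(0,1)$. The partitions are independent of the observations.*

**Assumption 4.2.** *The function $g$ is bounded with compact support and $\int g=1$. For some $\nu\ge2$, its moments of orders $1,\dots,\nu-1$ vanish and its moment of order $\nu$ does not.*

**Assumption 4.3.** *Each $f_\ell$ is positive. Near $x_0$, the maps $f_X^{(\ell)}$ and $x\mapsto F^{(\ell)}(\cdot\mid x)$ have bounded continuous derivatives up to order $\nu$, the latter in total variation.*

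**Assumption 4.4.** *For a deterministic sequence $r_n\downarrow0$, every fold $I$ of sample $\ell$ satisfies $\|\widehat F_I-F^{(\ell)}\|_{\rm TV}=O_p(r_n)$. The fitted marginals are continuous with probability tending to one.*

**Assumption 4.5.** *For each $\ell$, we have $h_\ell\to0$, $n_\ell h_\ell^d\to\infty$, and $n_\ell^{1/2}h_\ell^{\nu+d/2}\to0$. Also $n_1h_1^d/(n_2h_2^d)\to c\in(0,\infty)$ and $r_n^2/a_n\to0$.*

With $R_G=\int G^2$, define an operator $V$ on $\mathcal H$ by

$$\langle Vu,v\rangle=\sum_{\ell=1}^2\tau_\ell\int\langle\phi_\ell,u\rangle\langle\phi_\ell,v\rangle\,\mathrm dF^{(\ell)},\qquad \tau_1=\frac{R_G}{(1+c)f_1},\quad \tau_2=\frac{cR_G}{(1+c)f_2}. \tag{4}$$

It is positive semidefinite with finite trace $\sum_\ell\tau_\ell F^{(\ell)}\|\phi_\ell\|^2$. Hence it has an orthonormal eigenbasis $(e_r)$ with summable eigenvalues $\lambda_r\ge0$. Let $Z=(Z_r)$ be independent standard normal variables, independent of everything else, and set

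$$\mathbb G=\sum_r\sqrt{\lambda_r}\,Z_re_r,\qquad T=\|\mathbb G\|^2=\sum_r\lambda_rZ_r^2.$$

Thus $\mathbb G$ is a centered Gaussian element with covariance $V$.

**Theorem 4.1** (Anonymous, 2027)**.** *Let Assumptions 3.1 and 4.1–4.5 hold.*

(i) *If $Q>0$, then $a_n^{-1}(\widehat Q-Q)\rightsquigarrow N(0,4\langle V\gamma,\gamma\rangle)$.*

(ii) *Under $H_0$, $a_n^{-2}\widehat Q\rightsquigarrow\|\mathbb G\|^2=\sum_r\lambda_rZ_r^2$.*

### 4.2 Bootstrap Critical Values

For $i$ in fold $I$ of sample $\ell$, put $\widehat\phi_{\ell i}=\phi_\ell(Y_{\ell i};\widehat F_I)$. Let $\widehat f_\ell=n_\ell^{-1}\sum_iK_{\ell i}$. Draw independent standard normal multipliers $\xi_{\ell i}$, with within-sample means $\bar\xi_\ell$, and define

$$\widehat{\mathbb G}^*=\sum_{\ell=1}^2\frac1{a_nn_\ell\widehat f_\ell}\sum_{i=1}^{n_\ell}(\xi_{\ell i}-\bar\xi_\ell)K_{\ell i}\widehat\phi_{\ell i},\qquad T^*=\|\widehat{\mathbb G}^*\|^2. \tag{5}$$

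This is equation (13) of Anonymous (2027), whose two weights equal $a_n^{-1}(n_\ell h_\ell^d)^{-1/2}$. Let $\mathbb P^*$ denote probability given the data, which include the partitions and the fitted laws. For $\alpha\in(0,1)$, let $c^*_{1-\alpha}$ be the $(1-\alpha)$ quantile of $T^*$ under $\mathbb P^*$, and let $c_{1-\alpha}$ be that of $T$.

**Theorem 4.2.** *Let Assumptions 3.1 and 4.1–4.5 hold. Then, whether or not $H_0$ is true,*

$$\sup_t\big|\mathbb P^*(T^*\le t)-\mathbb P(T\le t)\big|\xrightarrow{p}0,\qquad c^*_{1-\alpha}\xrightarrow{p}c_{1-\alpha}.$$

*The rejection probability $\mathbb P(a_n^{-2}\widehat Q>c^*_{1-\alpha})$ tends to $\alpha$ under $H_0$, and to $1$ if $Q>0$.*

This contains Theorem 4.2 of Anonymous (2027), where the displayed limits and the level are stated under $H_0$ and the additional condition $\operatorname{tr}V>0$.

## 5 Conclusion

The limit laws and the bootstrap for LTCC follow from the first four conditional moments of a real variable. The weighted-$\chi^2$ law appears as a conditional variance, which explains why the statistic and its bootstrap share it. Weak convergence of the estimator in $\mathcal H$, an intermediate step of the original proof, is neither used nor derived. Only Lemmas 3.1 and A.1 depend on the construction of the estimator, so the scalar argument also applies to other kernel statistics that admit the same reduction.

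## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A Proofs

No result of Anonymous (2027) is used. Besides elementary facts such as Slutsky's lemma, we use the two continuity theorems for real random variables (Feller, 1971, Sections XV.3 and XIII.1). They state that $W_n\rightsquigarrow W$ if $\mathbb Ee^{\mathrm itW_n}\to\mathbb Ee^{\mathrm itW}$ for all real $t$, or if the variables are nonnegative and $\mathbb Ee^{-sW_n}\to\mathbb Ee^{-sW}$ for all $s>0$.

### A.1 Proof of Lemma 3.1

*Proof.* We have $\|u_P-u_F\|_\infty\le C\rho$. The maps $D$ and $u\mapsto D'(u)[\iota-u]$ are bounded and Lipschitz on $[0,1]^p$, uniformly in $\iota\in\{0,1\}^p$. So $m_P$ is bounded. Replacing $u_P$ by $u_F$ in (2), and then $\mathrm dP$ by $\mathrm dF$, changes it by at most $C\rho$.

The first component of $m_P-m_F$ is zero. Put $J=D'(u_P)[u_F-u_P]$. Since $\int\iota(y,z)\,\mathrm dF(y)=u_F(z)$, the second component of $F(m_P-m_F)$ is

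$$F\{D(u_P)-D(u_F)\}+PJ=F\{D(u_P)+J-D(u_F)\}+(P-F)J.$$

The expression in braces on the right is a first-order Taylor remainder, of norm at most $C\rho^2$. The last term has norm at most $\rho\|J\|_\infty\le C\rho^2$.

The claims about $\phi_\ell$ follow from $\Psi(P)=Pm_P$ and $\Psi(P)-\Psi(F)=P(m_P-m_F)+(P-F)m_F$. □

### A.2 Reduction to Independent Scores

Define

$$w_{\ell i}=\frac{K_{\ell i}}{a_nn_\ell f_\ell},\qquad v_{\ell i}=w_{\ell i}\,\phi_\ell(Y_{\ell i}),\qquad S=\sum_{\ell,i}v_{\ell i},$$

and let $\mu_{\ell n}$ be the measure $A\mapsto n_\ell\,\mathbb E[w_{\ell1}^2\mathbf 1_A(Y_{\ell1})]$.

**Lemma A.1.** *Under Assumptions 3.1 and 4.1–4.5:*

(i) *$\|v_{\ell i}\|\le Ca_n\to0$, $\ n_\ell\|\mathbb Ev_{\ell1}\|\to0$, and $\|\mu_{\ell n}-\tau_\ell F^{(\ell)}\|_{\rm TV}\to0$.*

(ii) *$a_n^{-1}(\widehat\gamma-\gamma)=S+o_p(1)$.*

(iii) *$\widehat{\mathbb G}^*=\sum_{\ell,i}\xi_{\ell i}\widehat v_{\ell i}$, where the $\widehat v_{\ell i}$ depend only on the data and $\sum_{\ell,i}\|\widehat v_{\ell i}-v_{\ell i}\|^2=o_p(1)$.*

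*Proof.* Fix $\ell$ and drop it from the notation, except in $n_\ell$ and the sign $(-1)^\ell$. By Assumption 4.5, $(a_n^2n_\ell h^d)^{-1}$ tends to $1/(1+c)$ for $\ell=1$ and to $c/(1+c)$ for $\ell=2$. Hence $|w_i|\le Ca_n\to0$ and $h^\nu/a_n\to0$.

*Step 1: kernel moments.* Let $b$ be bounded and measurable, with values in $\mathbb R$ or $\mathcal H$. Put $M_b(x)=f_X(x)\int b\,\mathrm dF(\cdot\mid x)$. Near $x_0$, its derivatives up to order $\nu$ are bounded by $C\|b\|_\infty$. A change of variables gives

$$n_\ell\,\mathbb E[w_1^k\,b(Y_1)]=\frac{n_\ell h^d}{(a_nn_\ell h^df)^k}\int G(u)^kM_b(x_0+hu)\,\mathrm du,\qquad k=1,2.$$

For $k=2$, the integral is $R_Gf\,Fb+O(h\|b\|_\infty)$. This proves the total variation limit in (i), and in particular $n_\ell\mathbb Ew_1^2\le C$. For $k=1$, expand $M_b$ by Taylor's formula. Monomials of degrees $1,\dots,\nu-1$ integrate to zero against $G$, so

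$$\big\|n_\ell\,\mathbb E[w_1b(Y_1)]-a_n^{-1}Fb\big\|\le C\,(h^\nu/a_n)\,\|b\|_\infty. \tag{6}$$

Taking $b=\phi$ completes (i).

*Step 2: the estimator.* For a fold $I$, let $S_I(b)=\sum_{i\in I}w_ib(Y_i)$. Given the partition, its variance is at most $n_\ell\mathbb Ew_1^2\,\|b\|_\infty^2$, and (6) bounds its bias. Therefore

$$\mathbb E\big\|S_I(b)-\pi_Ia_n^{-1}Fb\big\|^2\le C\|b\|_\infty^2. \tag{7}$$

We apply (7) with Markov's inequality to three functions.

- For $b=1$, we have $S_I(1)=\pi_Ia_n^{-1}\widehat f_I/f$. Thus $\widehat f_I\xrightarrow{p}f$, and also $\widehat f=\sum_I\pi_I\widehat f_I\xrightarrow{p}f$.
- For $b=\phi$, we get $S_I(\phi)=O_p(1)$.
- For $b=m_{\widehat F_I}-m_F$, we also condition on $\widehat F_I$, which is independent of the observations in $I$. Lemma 3.1 gives $S_I(b)=O_p(r_n^2/a_n+r_n)=o_p(1)$.

In particular, all denominators are nonzero with probability tending to one, and the definition of the statistics on the remaining event is immaterial. Now

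$$(-1)^\ell\frac{\pi_I}{a_n}\big\{\mathbb P_Im_{\widehat F_I}-\Psi(F)\big\}=\frac f{\widehat f_I}\big\{S_I(\phi)+(-1)^\ell S_I(m_{\widehat F_I}-m_F)\big\}=S_I(\phi)+o_p(1).$$

Summing over the folds of both samples proves (ii).

*Step 3: the bootstrap.* Let $\Delta_i=(f/\widehat f)\,w_i\widehat\phi_i-v_i$. By Lemma 3.1,

$$\sum_i\|\Delta_i\|^2\le\max_i\big\|(f/\widehat f)\,\widehat\phi_i-\phi(Y_i)\big\|^2\sum_iw_i^2=o_p(1)\,O_p(1).$$

Let bars denote within-sample means. Moving the centering in (5) from the multipliers to the vectors gives the representation in (iii), with $\widehat v_i=v_i-\bar v+\Delta_i-\bar\Delta$. Since $\sum_iv_i=\sum_IS_I(\phi)=O_p(1)$,

$$\sum_i\|\widehat v_i-v_i\|^2=\sum_i\|\Delta_i-\bar\Delta\|^2+n_\ell\|\bar v\|^2\le\sum_i\|\Delta_i\|^2+\frac1{n_\ell}\Big\|\sum_iv_i\Big\|^2=o_p(1).\qquad\square$$

### A.3 Projection on a Gaussian Direction

For $v\in\mathcal H$, put

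$$L(v)=\sum_rZ_r\langle v,e_r\rangle$$

when the series converges, and $L(v)=0$ otherwise. This is jointly measurable in $(Z,v)$. For fixed $v$, the series converges almost surely and in $L^2$. So $L$ is a centered Gaussian process with $\mathbb EL(u)L(v)=\langle u,v\rangle$. By Fubini's theorem, it is almost surely linear on the span of any finite family of random vectors independent of $Z$. We write $\mathbb E_Z$ for expectation given $Z$.

**Lemma A.2.** *Under Assumptions 3.1 and 4.1–4.5,*

$$\|S\|^2\rightsquigarrow T,\qquad \langle\gamma,S\rangle\rightsquigarrow N(0,\langle V\gamma,\gamma\rangle),\qquad \sum_{\ell,i}L(v_{\ell i})^2\xrightarrow{p}T.$$

*Proof. Step 1: the limit as a variance.* Put $T_\ell=\tau_\ell\int L(\phi_\ell(y))^2\,\mathrm dF^{(\ell)}(y)$. We claim that $T_1+T_2=T$ almost surely. For $\zeta_k=\sum_{r\le k}Z_re_r$, definition (4) gives

$$\sum_\ell\tau_\ell\int\langle\phi_\ell,\zeta_k\rangle^2\,\mathrm dF^{(\ell)}=\langle V\zeta_k,\zeta_k\rangle=\sum_{r\le k}\lambda_rZ_r^2.$$

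Also $\langle\phi_\ell,\zeta_k\rangle\to L(\phi_\ell)$ in $L^2(\mathbb P\otimes F^{(\ell)})$, since the squared distance is at most $\tau_\ell^{-1}\sum_{r>k}\lambda_r$. Taking $L^1$ limits on both sides proves the claim.

*Step 2: conditional moments.* Given $Z$, the real variables $L(v_{\ell i})$ are independent, and identically distributed within each sample. With $\eta_\ell=L(v_{\ell1})$, we have the following limits in $L^1$:

$$n_\ell\,\mathbb E_Z\eta_\ell\to0,\qquad n_\ell\,\mathbb E_Z\eta_\ell^2\to T_\ell,\qquad n_\ell\,\mathbb E_Z|\eta_\ell|^k\to0\quad(k=3,4). \tag{8}$$

Each follows from Lemma A.1(i) by integrating over $Z$ first. For the first, take an independent copy $v'$ of $v_{\ell1}$. Then

$$\mathbb E(\mathbb E_Z\eta_\ell)^2=\mathbb E\,L(v_{\ell1})L(v')=\mathbb E\langle v_{\ell1},v'\rangle=\|\mathbb Ev_{\ell1}\|^2=o(n_\ell^{-2}).$$

For the second, $n_\ell\mathbb E_Z\eta_\ell^2=\int L(\phi_\ell)^2\,\mathrm d\mu_{\ell n}$, so

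$$\mathbb E\big|n_\ell\mathbb E_Z\eta_\ell^2-T_\ell\big|\le\|\phi_\ell\|_\infty^2\,\|\mu_{\ell n}-\tau_\ell F^{(\ell)}\|_{\rm TV}\to0.$$

For the third, $n_\ell\mathbb E|\eta_\ell|^k\le3n_\ell\mathbb E\|v_{\ell1}\|^k\le Ca_n^{k-2}\mu_{\ell n}(\mathbb R^p)\to0$.

*Step 3: the sum.* Fix $t\in\mathbb R$. The bound $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^3/6$ and (8) give

$$n_\ell\big(\mathbb E_Ze^{\mathrm it\eta_\ell}-1\big)\xrightarrow{p}-t^2T_\ell/2.$$

Recall that $(1+z_k/k)^k\to e^z$ whenever $z_k\to z$. Arguing along almost surely convergent subsequences, we obtain $(\mathbb E_Ze^{\mathrm it\eta_\ell})^{n_\ell}\xrightarrow{p}e^{-t^2T_\ell/2}$. Now compute $\mathbb Ee^{\mathrm itL(S)}$ by conditioning once on the data and once on $Z$. Bounded convergence and Step 1 yield

$$\mathbb Ee^{-t^2\|S\|^2/2}=\mathbb Ee^{\mathrm itL(S)}=\mathbb E\prod_{\ell=1}^2\big(\mathbb E_Ze^{\mathrm it\eta_\ell}\big)^{n_\ell}\longrightarrow\mathbb Ee^{-t^2T/2}.$$

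The two ends are the Laplace transforms of $\|S\|^2$ and $T$. Hence $\|S\|^2\rightsquigarrow T$.

If $\eta_\ell$ is replaced by $\langle\gamma,v_{\ell1}\rangle$, then (8) is immediate from Lemma A.1(i), with the constant $\tau_\ell\int\langle\gamma,\phi_\ell\rangle^2\,\mathrm dF^{(\ell)}$ in place of $T_\ell$. The same expansion gives $\mathbb Ee^{\mathrm it\langle\gamma,S\rangle}\to e^{-t^2\langle V\gamma,\gamma\rangle/2}$. This is the second assertion.

*Step 4: the sum of squares.* Given $Z$, the sum $\sum_iL(v_{\ell i})^2$ has mean $n_\ell\mathbb E_Z\eta_\ell^2$ and variance at most $n_\ell\mathbb E_Z\eta_\ell^4$. By (8) and Chebyshev's inequality, it tends to $T_\ell$ in probability. Adding the two samples proves the third assertion. □

### A.4 Proof of Theorem 4.1

*Proof.* Let $W_n=a_n^{-1}(\widehat\gamma-\gamma)$. By Lemmas A.1(ii) and A.2, $\|W_n\|^2\rightsquigarrow T$ and $\langle\gamma,W_n\rangle\rightsquigarrow N(0,\langle V\gamma,\gamma\rangle)$. Part (i) follows from

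$$a_n^{-1}(\widehat Q-Q)=2\langle\gamma,W_n\rangle+a_n\|W_n\|^2.$$

Under $H_0$ we have $\gamma=0$, so $a_n^{-2}\widehat Q=\|W_n\|^2$. This gives (ii). □

### A.5 Proof of Theorem 4.2

*Proof. Step 1: the law of $T$.* Suppose $\operatorname{tr}V=0$. Then $\phi_1(y)=0$ for some $y$, and its first component shows that $\delta_{y_j}$ and $F_j^{(1)}$ have the same embedding. Since $k_F$ is characteristic, $F_j^{(1)}$ is a point mass, which contradicts its continuity. So some eigenvalue, say $\lambda_1$, is positive.

Write $T=\lambda_1Z_1^2+R$, with $R\ge0$ independent of $Z_1$. Let $\psi$ be the density of $\lambda_1Z_1^2$, which is positive exactly on $(0,\infty)$. Then $T$ has density $t\mapsto\mathbb E\psi(t-R)$, which is positive exactly for $t>\operatorname{ess\,inf}R$. Its CDF $H$ is therefore uniformly continuous, and strictly increasing near $c_{1-\alpha}$.

*Step 2: coupling the bootstrap with $T$.* Let $\Gamma$ be the Gram matrix of the $n$ vectors $\widehat v_{\ell i}$, and let $\xi$ be the vector of multipliers. By Lemma A.1(iii), $T^*=\xi^\top\Gamma\xi=|\Gamma^{1/2}\xi|^2$. Given the data, both $\Gamma^{1/2}\xi$ and $(L(\widehat v_{\ell i}))_{\ell,i}$ have law $N(0,\Gamma)$. Thus $T^*$ has the same conditional law as

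$$\widetilde T=\sum_{\ell,i}L(\widehat v_{\ell i})^2.$$

Moreover,

$$\mathbb E^*\sum_{\ell,i}\{L(\widehat v_{\ell i})-L(v_{\ell i})\}^2=\sum_{\ell,i}\|\widehat v_{\ell i}-v_{\ell i}\|^2=o_p(1).$$

The conditional Markov inequality, the triangle inequality in $\mathbb R^n$, and Lemma A.2 now give $\widetilde T\xrightarrow{p}T$. Since $T$ is independent of the data, for every $\varepsilon>0$,

$$\sup_t|\mathbb P^*(T^*\le t)-H(t)|\le\mathbb P^*(|\widetilde T-T|>\varepsilon)+\sup_t\{H(t+\varepsilon)-H(t)\}.$$

The first term on the right has expectation tending to zero. The second tends to zero with $\varepsilon$. This proves the uniform convergence.

*Step 3: level and power.* By Step 1, $H(c_{1-\alpha}-\varepsilon)<1-\alpha<H(c_{1-\alpha}+\varepsilon)$ for every $\varepsilon>0$. By Step 2, the bootstrap CDF satisfies the same inequalities with probability tending to one. Hence $c^*_{1-\alpha}\xrightarrow{p}c_{1-\alpha}$.

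Under $H_0$, Theorem 4.1(ii) and Slutsky's lemma show that the rejection probability tends to $1-H(c_{1-\alpha})=\alpha$. If $Q>0$, then $\widehat Q-a_n^2c^*_{1-\alpha}\xrightarrow{p}Q$ by Theorem 4.1(i), so the rejection probability tends to one. □
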